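\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\barr}{bar}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Value Iteration without Compactness for Linear Systems with Convex Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study infinite horizon control of a finite-dimensional, time-invariant linear system with a nonnegative convex cost per stage. We prove that value iteration started from zero converges to the optimal cost function whenever the cost per stage is real-valued. No compactness, controllability, or existence of minimizers is required. Hard constraints can be included if every partial minimization of the cost along a subspace is lower semicontinuous, and we show in what sense this condition is necessary. For arbitrary convex constraints that admit a strictly feasible trajectory of finite cost, convergence can fail only on the relative boundary of the set of states with finite optimal cost. The result for real-valued costs extends to minimax problems with bounded additive disturbances and, for Lipschitz costs, to stochastic problems with integrable additive disturbances.
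\end{abstract}

\section{Introduction}

Our subject is the infinite horizon control of the linear system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k,\qquad k=0,1,\ldots,
\end{equation}
where $x_k\in\Re^n$, $u_k\in\Re^m$, and $A$, $B$ are arbitrary fixed matrices. We write $z=(x,u)$ and $Z=\Re^{n+m}$. A sequence $\{z_k\}$ that satisfies \eqref{sys} with $x_0=x$ is called a \emph{trajectory from $x$}. The cost per stage is a convex function $g:Z\mapsto[0,\infty]$ that is finite somewhere. All constraints are represented by infinite values of $g$. The optimal cost function is
\[
J^*(x)=\inf\sum_{k=0}^\infty g(z_k),
\]
where the infimum is over the trajectories from $x$. It is convex, and we let $X_f=\{x\mid J^*(x)<\infty\}$.

Value iteration (VI) is the recursion
\begin{equation}\label{vi}
J_{k+1}(x)=\inf_{u\in\Re^m}\big\{g(x,u)+J_k(Ax+Bu)\big\}.
\end{equation}
Unless stated otherwise, we start it from $J_0\equiv0$. Then $J_k$ is the optimal cost over $k$ stages, and it increases to a limit $J_\infty\le J^*$. We are concerned with whether $J_\infty=J^*$.

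Bertsekas \cite{Ber17} analyzed VI for general deterministic systems with a terminal set of states. He showed that if terminating policies are nearly optimal, then VI converges from every initial function that lies above $J^*$ and vanishes on the terminal set. To admit initial functions below $J^*$, he added the classical hypothesis that the sets
\begin{equation}\label{compact}
\big\{u\mid g(x,u)+J_k(Ax+Bu)\le\lambda\big\}
\end{equation}
are compact (we write them for our system). His Example 2 shows that this hypothesis cannot simply be omitted. When the stopping control is deleted from that example, what remains is essentially the following convex problem.

\begin{example}[Failure of VI under a Convex Constraint]\label{ex1}
Let $x_{k+1}=x_k+u_k$ be scalar, with cost $|x|$ and constraint $u>0$. Small controls give $J_k(0)=0$ for all $k$. However, every feasible trajectory from $0$ has $x_k\ge x_1>0$ for $k\ge1$, so $J^*(0)=\infty$. The same happens if we introduce a second control $v$ and use the closed convex constraint $u\ge0$, $uv\ge1$.
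\end{example}

In this example the sets \eqref{compact} are not compact, but there is also a hard constraint, and one may ask which of the two is responsible. \emph{Can VI fail for a linear system and a convex cost that is finite everywhere? If not, which convex constraints can make it fail?} Experience with infinite convex programs suggests that failure is possible, and indeed it occurs as soon as the cost is allowed to depend on time (Example \ref{extv}). We will show that for time-invariant problems it is impossible.

To treat constraints at the same time, we define for each subspace $S\subset Z$ the \emph{marginal}
\[
g^S(z)=\inf_{d\in S}g(z+d).
\]
We say that $g$ has \emph{closed marginals} if all the functions $g^S$ are lower semicontinuous. Equivalently, $y\mapsto\inf\{g(z)\mid Mz=y\}$ is lower semicontinuous for every matrix $M$ (take $S$ to be the nullspace of $M$).

\begin{assumption}\label{A}
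The cost per stage $g$ has closed marginals.
\end{assumption}

Every real-valued $g$ satisfies this assumption, since its marginals are real-valued and convex, hence continuous. In Section IV we show that the assumption is preserved when we add polyhedral constraints, or compact convex constraints on the state or the control. The next three propositions are the main results.

\begin{proposition}[Convergence of VI]\label{P1}
Let Assumption \ref{A} hold, as it does when $g$ is real-valued.
\begin{itemize}
\item[(a)] We have $J_\infty=J^*$.
\item[(b)] Let $X_s$ be a set of states, each of which has a control $u$ with $g(x,u)=0$ and $Ax+Bu=x$. Assume that for every $x\in X_f$ and $\epsilon>0$, some trajectory from $x$ reaches $X_s$ and has cost at most $J^*(x)+\epsilon$. Then VI converges pointwise to $J^*$ from every $J_0:\Re^n\mapsto[0,\infty]$ that vanishes on $X_s$.
\end{itemize}
\end{proposition}

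Part (a) places no condition on $A$ and $B$, or on the growth or the directions of recession of $g$. The infima in \eqref{vi} need not be attained, and $J^*$ may take infinite values. Part (b) is the counterpart of Prop.\ 2(b) of \cite{Ber17}, without compactness.

The next result shows that closed marginals are exactly what must be required of a control cost. A function is called polyhedral if its epigraph is a polyhedron, so it may include linear constraints.

\begin{proposition}[Necessity of Closed Marginals]\label{P2}
Let $h:\Re^m\mapsto[0,\infty]$ be convex, with $h(0)=0$. The following are equivalent:
\begin{itemize}
\item[(i)] $h$ has closed marginals.
\item[(ii)] $J_\infty=J^*$ for all $n$, $A$, $B$, and all costs $g(x,u)=h(u)+\rho(x,u)$ with $\rho$ nonnegative and polyhedral.
\end{itemize}
\end{proposition}

When $h$ is the indicator function of a convex set $U$ containing $0$, condition (i) says that every linear image of $U$ is closed.

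Without Assumption \ref{A}, the states where VI fails can still be located. We denote by $\dom$, $\ri$, and $\cl$ the effective domain, the relative interior, and the closure. The closure of a function is its lower semicontinuous hull.

\begin{proposition}[Arbitrary Convex Constraints]\label{P3}
Assume that there is a trajectory $\{\hat z_k\}$ of finite cost, from some state $\hat x$, with $\hat z_k\in\ri\dom g$ for all $k$. Then
\[
\cl J^*\le J_\infty\le J^*.
\]
Moreover, $J_\infty(x)=J^*(x)$ at $x=\hat x$, and at every $x$ that is not on the relative boundary of $X_f$.
\end{proposition}

The hypothesis holds in the usual regulation problem, where $g(0,0)=0$ and the origin is interior to the constraint set. Neither the hypothesis nor the exceptional set can be removed. We write $[a]_+=\max\{a,0\}$.

\begin{example}[Limits of Prop.\ \ref{P3}]
Let $x_{k+1}=2x_k+u_k$, with cost $[|x|-1]_+$ and constraint $|u|<1$. The hypothesis holds and $X_f=(-1,1)$. Controls near $-1$ give $J_\infty(1)=0$, while $J^*(1)=\infty$.

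Next let $x_{k+1}=u_k$, with cost $|x|$ and the convex constraint set $\{u>0,\ u\ge2x\}\cup\{(0,0)\}$. Here the hypothesis fails and $X_f=\{0\}$, yet $J_\infty(x)=|x|$ for all $x<0$.
\end{example}

Section II reviews related work and lists the facts from convex analysis that we use. Section III proves Props.\ \ref{P1}--\ref{P3}. Section IV gives conditions for Assumption \ref{A}, extends Prop.\ \ref{P1}(a) to systems with disturbances, and delimits the results with counterexamples.

\section{Background}

The possibility that $J_\infty\ne J^*$ for nonnegative costs goes back to Strauch \cite{Str66}. The standard remedy is compactness, in the forms given by Sch\"al \cite{Sch75} and Bertsekas \cite{Ber77}. Whittle's bridging condition \cite{Whi79} instead bounds $J^*$ by a multiple of a finite horizon cost; it was extended by Yu \cite{Yu15}. Without such conditions, one may continue VI transfinitely, as in Maitra and Sudderth \cite{MaS92}, or start it from suitable functions above $J^*$, as in \cite{YuB15}, \cite{Ber17}, \cite{Ber18}. These results do not use convexity, and ours complement them.

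For convex problems, $J_\infty=J^*$ says that an infinite convex program is the limit of its finite truncations. This can fail even in linear programming \cite{DuK65}. Conditions under which it holds were given by Grinold \cite{Gri77}, \cite{Gri83}, and by Fl{\aa}m and Wets \cite{FlW87}. In those works the conditions also ensure that limits of finite horizon solutions are optimal. Pennanen and Perkki\"o \cite{PeP23} replace compactness in finite horizon convex stochastic control by the requirement that certain directions of recession form a subspace. In our setting there is no such requirement, optimal trajectories may not exist, and nearly optimal ones may diverge at every stage as the horizon grows. To our knowledge, Prop.\ \ref{P1}(a) is new already for real-valued $g$.

Two ideas in the proof are borrowed. The subspaces $L_t$ of Section III come from a facial reduction of the dual problem, in the spirit of Borwein and Wolkowicz \cite{BoW81}. The successive corrections in Lemma \ref{Llift} follow the pattern of the Mittag-Leffler argument for inverse limits. The new point is that time invariance lets each correction be made within a window of fixed length.

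A prime denotes transposition. The \emph{barrier cone} of a nonempty convex set $C$ is
\[
\barr C=\Big\{p\;\Big|\;\sup_{z\in C}p'z<\infty\Big\}.
\]
It is unchanged if $C$ is translated or replaced by $\ri C$. The following facts are in Rockafellar \cite{Roc70}: Th.\ 6.1 and Cor.\ 6.6.2 for (a), Ths.\ 7.4 and 7.6 for (b), Th.\ 11.2 for (c), Cor.\ 16.4.1 for (d), and Ths.\ 8.6 and 9.2 for (e).

\begin{proposition}\label{P4}
Let $C$, $D$ be nonempty convex subsets of a Euclidean space, and let $h$ be a nonnegative convex function that is finite somewhere.
\begin{itemize}
\item[(a)] If $y\in\cl C$, $z\in\ri C$, and $0<\theta\le1$, then $(1-\theta)y+\theta z\in\ri C$. Also $\ri(C+D)=\ri C+\ri D$.
\item[(b)] We have $\cl h=h$ outside the relative boundary of $\dom h$. If $\lambda>\inf h$, then $\ri\{h<\lambda\}=\{h<\lambda\}\cap\ri\dom h$.
\item[(c)] If $C$ is open and does not meet a subspace $H$, there is a $p\in H^\perp$ with $p'z<0$ for all $z\in C$.
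\item[(d)] If $\ri C$ meets $\ri D$, then $\barr(C\cap D)=\barr C+\barr D$.
\item[(e)] Let $h$ be lower semicontinuous. If $h$ is bounded on a half-line with direction $d$, then it is nonincreasing along every line in that direction, and $d$ is called a direction of recession. If $h$ is constant along each direction of recession that lies in a subspace $S$, then $h^S$ is lower semicontinuous.
\end{itemize}
\end{proposition}

\section{Proofs of the Main Results}

We will split each stage of a trajectory into a part that stays bounded when the cost is bounded, and a complementary part. Along nearly optimal finite horizon trajectories, the bounded parts have limits. The complementary parts must then be rebuilt, for all stages at once.

Directions of recession do not suffice for this. For $x_{k+1}=u_k$ and $g=[x^2-u]_+$, the only trajectory from $0$ made of such directions is zero, yet there are cost-free trajectories from $0$ with $u_0$ arbitrarily large. We therefore work with barrier cones.

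We first record two classical facts of linear algebra. By a \emph{form} we mean a linear function of a real sequence that involves only finitely many of its terms.

\begin{lemma}\label{Lalg}
Let $\{a_i\}$ be a family of forms.
\begin{itemize}
\item[(a)] A system of equations $a_i(v)=b_i$ has a solution if each of its finite subsystems does.
\item[(b)] A form that vanishes wherever all the $a_i$ vanish is a finite linear combination of the $a_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Every linear functional on the vector space of forms is evaluation at some sequence $v$. In (a), the rule $a_i\mapsto b_i$ defines a linear functional on the span of the $a_i$, which we extend to all forms. In (b), for a form outside the span there is a functional that vanishes on the span but not at that form.
\end{proof}

Let $\Gamma$ be the convex cone of all $p\in Z$ such that, for some $c>0$,
\begin{equation}\label{gamma}
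p'z\le c\big(1+g(z)\big),\qquad\forall\ z\in Z.
\end{equation}
We claim that
\begin{equation}\label{level}
\Gamma=\barr\{g<\lambda\},\qquad\forall\ \lambda>\inf g.
\end{equation}
One inclusion is clear. For the other, let $p'z\le\beta$ on $\{g<\lambda\}$, and fix $\bar z$ with $\delta=\lambda-g(\bar z)>0$. For $z\in\dom g$ and $\theta=\delta/(\delta+g(z))$, convexity gives $g(\bar z+\theta(z-\bar z))<\lambda$. Hence $p'(z-\bar z)\le(\beta-p'\bar z)/\theta$, which implies \eqref{gamma}.

An \emph{adjoint sequence} is a sequence in $Z$ of the form
\[
\gamma_t=(q_t-A'q_{t+1},\,-B'q_{t+1}),\qquad t=0,1,\ldots,
\]
where $q_t\in\Re^n$ is zero for all large $t$. For every sequence $\{z_t\}$ in $Z$, we have
\begin{equation}\label{adj}
\sum_t\gamma_t'z_t=q_0'x_0+\sum_tq_{t+1}'(x_{t+1}-Ax_t-Bu_t).
\end{equation}
Let $\mathcal K$ be the convex cone of adjoint sequences whose terms all lie in $\Gamma$, and define
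\begin{gather*}
\Delta_t=\{p\in Z\mid p+\gamma_t\in\Gamma\text{ for some }\gamma\in\mathcal K\},\\
L_t=\Delta_t\cap(-\Delta_t),\qquad S_t=L_t^\perp.
\end{gather*}
Each $\Delta_t$ is a convex cone containing $\Gamma$, so $L_t$ is a subspace and $\Gamma+L_t\subset\Delta_t$. Let $P_t$ be the orthogonal projection onto $L_t$, and let $\phi_t=g^{S_t}$. Thus $\phi_t\le g$ and $\phi_t(z)=\phi_t(P_tz)$.

Deleting the first term of a member of $\mathcal K$ leaves a member of $\mathcal K$. Therefore
\begin{equation}\label{nested}
\Delta_{t+1}\subset\Delta_t,\qquad L_{t+1}\subset L_t,\qquad S_t\subset S_{t+1}.
\end{equation}
Since $Z$ has finite dimension, there is an index $\ell$ such that
\begin{equation}\label{stable}
L_t=L_\ell,\qquad\forall\ t\ge\ell.
\end{equation}
Finally, let $\mathcal V$ be the vector space of trajectories $\{d_t\}$ from $0$ with $d_t\in S_t$ for all $t$. By \eqref{nested}, a member of $\mathcal V$ remains in $\mathcal V$ if it is delayed by inserting zeros at the beginning.

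\begin{lemma}\label{Ldual}
\begin{itemize}
\item[(a)] For each $t$ there exist $c_t$ and $N_t$ such that every trajectory satisfies
\[
\|P_tz_t\|\le c_t\Big(1+\|x_0\|+\sum_{s<N_t}g(z_s)\Big).
\]
\item[(b)] Let $\eta_t\in\Delta_t$ for all $t$, with only finitely many $\eta_t$ nonzero. If $\sum_t\eta_t'd_t=0$ for all $d\in\mathcal V$, then $\eta_t\in L_t$ for all $t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $p\in\Delta_t$, and take $\gamma\in\mathcal K$ with $p+\gamma_t\in\Gamma$. By \eqref{adj}, every trajectory satisfies
\[
p'z_t=(p+\gamma_t)'z_t+\sum_{s\ne t}\gamma_s'z_s-q_0'x_0.
\]
We bound the terms on the right using \eqref{gamma}, and apply this to the vectors of a basis of $L_t$ and to their negatives.

(b) The space $\mathcal V$ consists of the sequences $\{z_t\}$ for which $x_0$, all $x_{t+1}-Ax_t-Bu_t$, and all $P_tz_t$ vanish. By Lemma \ref{Lalg}(b) and \eqref{adj}, there is an adjoint sequence $\zeta$ with $\eta_t-\zeta_t\in L_t$ for all $t$. In particular, $\zeta_t\in\Delta_t$.

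For each of the finitely many $t$ with $\zeta_t\ne0$, choose a member of $\mathcal K$ whose $t$th term, added to $\zeta_t$, gives an element of $\Gamma$. Let $\gamma$ be the sum of these members. Then both $\gamma$ and $\zeta+\gamma$ belong to $\mathcal K$. Since
\[
-\zeta_t+(\zeta+\gamma)_t=\gamma_t\in\Gamma,
\]
we have $-\zeta_t\in\Delta_t$. Hence $\zeta_t\in L_t$, and so $\eta_t\in L_t$.
\end{proof}

The bounded parts can now be passed to the limit.

\begin{lemma}\label{Llim}
If $J_\infty(x)<\infty$, there is a trajectory $\{z_t\}$ from $x$ such that
\[
\sum_{t=0}^\infty(\cl\phi_t)(z_t)\le J_\infty(x).
\]
\end{lemma}

\begin{proof}
For each $N$, choose a trajectory $z^N$ from $x$ whose first $N$ stages cost at most $J_\infty(x)+1/N$. By Lemma \ref{Ldual}(a) and a diagonal argument, there is a subsequence along which $P_tz_t^N$ converges for every $t$, say to $y_t$. Since $\phi_t(P_tz_t^N)\le g(z_t^N)$, we obtain $\sum_t(\cl\phi_t)(y_t)\le J_\infty(x)$.

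For each $k$, the vectors $(P_0z_0,\ldots,P_kz_k)$ produced by the trajectories from $x$ form an affine set. This set is closed, so it contains $(y_0,\ldots,y_k)$. By Lemma \ref{Lalg}(a), a single trajectory from $x$ satisfies $P_tz_t=y_t$ for all $t$. The result follows because $\cl\phi_t$ is invariant under translations in $S_t$.
\end{proof}

We say that a nonempty convex set $C\subset S_t$ is \emph{large at stage $t$} if $\barr C\subset\Delta_t$, the barrier cone being taken in $Z$. Such a set has nonempty interior in $S_t$. Otherwise some nonzero $p\in S_t$ would be constant on $C$, and would then belong to $L_t\cap S_t=\{0\}$.

The next lemma is the heart of the proof. It allows the large sets at different stages to be unrelated and arbitrarily remote.

\begin{lemma}\label{Llift}
If $C_t$ is large at stage $t$ for every $t$, there is a $d\in\mathcal V$ with $d_t\in C_t$ for all $t$.
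\end{lemma}

\begin{proof}
Replacing $C_t$ by $\ri C_t$, we may assume that it is open in $S_t$. We first find $d\in\mathcal V$ with $d_t\in C_t$ for $t\le\ell$. If there is none, then Prop.\ \ref{P4}(c), applied in $S_0\times\cdots\times S_\ell$, gives vectors $\eta_t\in S_t$ such that $\sum_{t\le\ell}\eta_t'd_t$ is zero on $\mathcal V$ and negative on $C_0\times\cdots\times C_\ell$. Each $\eta_t$ then belongs to $\barr C_t\subset\Delta_t$. By Lemma \ref{Ldual}(b), $\eta_t\in L_t\cap S_t=\{0\}$ for all $t\le\ell$, a contradiction.

Now let $j\ge1$, and suppose that $d\in\mathcal V$ satisfies $d_t\in C_t$ for all $t<j+\ell$. We claim that some $e\in\mathcal V$ satisfies
\begin{equation}\label{window}
d_{j+s}+e_s\in C_{j+s},\qquad s=0,\ldots,\ell.
\end{equation}
Suppose not. Since $e_s\in S_s\subset S_{j+s}$, we may apply Prop.\ \ref{P4}(c) in $S_j\times\cdots\times S_{j+\ell}$. It gives vectors $\eta_s\in S_{j+s}$ such that $\sum_{s\le\ell}\eta_s'e_s=0$ for all $e\in\mathcal V$, and
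\begin{equation}\label{sep}
\sum_{s=0}^\ell\eta_s'(a_s-d_{j+s})<0\quad\text{whenever all }a_s\in C_{j+s}.
\end{equation}
Thus $\eta_s\in\barr C_{j+s}\subset\Delta_{j+s}\subset\Delta_s$. By Lemma \ref{Ldual}(b) and \eqref{stable},
\[
\eta_\ell\in L_\ell=L_{j+\ell}.
\]
As $\eta_\ell\in S_{j+\ell}$, it follows that $\eta_\ell=0$. We may take $a_s=d_{j+s}$ for $s<\ell$ in \eqref{sep}, which then reads $0<0$. This proves the claim.

Adding to $d$ the sequence $e$ delayed by $j$ stages, we obtain a member of $\mathcal V$ that agrees with $d$ before stage $j$ and lies in $C_t$ for all $t\le j+\ell$. We repeat this for $j=1,2,\ldots$. Each term is changed only finitely often, so the termwise limit belongs to $\mathcal V$ and lies in every $C_t$.
\end{proof}

It remains to check that the sets of interest are large. This is the only place, apart from the equality $\cl\phi_t=\phi_t$, where Assumption \ref{A} enters.

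\begin{lemma}\label{Lfiber}
Let $z\in Z$ and $\lambda>\phi_t(z)$. The set
\[
C_t(z,\lambda)=\{d\in S_t\mid g(z+d)<\lambda\}
\]
is large at stage $t$ if either Assumption \ref{A} holds or $z\in\ri\dom\phi_t$.
\end{lemma}

\begin{proof}
Let $F=(z+S_t)\cap\{g<\lambda\}$, which is a nonempty translate of $C_t(z,\lambda)$. It suffices to show that $\barr F\subset\Gamma+L_t$.

Suppose that Assumption \ref{A} holds, and let $p\in\barr F$. The convex function
\[
\psi(y,r)=\inf\{g(\zeta)\mid P_t\zeta=y,\ p'\zeta=r\}
\]
is lower semicontinuous. Choose $\bar z\in F$ and $\bar\lambda\in(g(\bar z),\lambda)$. The closed convex set $D=\{\psi\le\bar\lambda\}$ contains $(P_tz,p'\bar z)$. For $r>\sup_{\zeta\in F}p'\zeta$ we have $\psi(P_tz,r)\ge\lambda$, so $D$ does not contain $(P_tz,r)$. Hence there is a vector $(b,a)$ whose inner product with $(P_tz,r)$ exceeds its supremum over $D$. Comparison with the point $(P_tz,p'\bar z)$ shows that $a>0$.

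Now $(P_t\zeta,p'\zeta)\in D$ whenever $g(\zeta)<\bar\lambda$. So $P_tb+ap$ belongs to $\barr\{g<\bar\lambda\}$, which is $\Gamma$ by \eqref{level}. Therefore $p\in\Gamma+L_t$.

Suppose instead that $z\in\ri\dom\phi_t$. By Prop.\ \ref{P4}(a), we have $\ri\dom\phi_t=\ri\dom g+S_t$, so $z+S_t$ contains a point of $\ri\dom g$. Moving slightly toward it from a point of $F$, we obtain a point of $F\cap\ri\dom g$. By Prop.\ \ref{P4}(b), this point lies in $\ri\{g<\lambda\}$. Prop.\ \ref{P4}(d) and \eqref{level} then give $\barr F=\Gamma+L_t$.
\end{proof}

\noindent\textbf{Proof of Prop.\ \ref{P1}:}
(a) We may assume that $J_\infty(x)<\infty$. Let $\{z_t\}$ be given by Lemma \ref{Llim}. By Assumption \ref{A}, $\cl\phi_t=\phi_t$. Given $\epsilon>0$, the sets
\begin{equation}\label{sets}
C_t\big(z_t,\ \phi_t(z_t)+2^{-t-1}\epsilon\big)
\end{equation}
are large by Lemma \ref{Lfiber}. Lemma \ref{Llift} gives a $d\in\mathcal V$ that passes through all of them. Then $\{z_t+d_t\}$ is a trajectory from $x$, and
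\[
J^*(x)\le\sum_tg(z_t+d_t)\le\sum_t\phi_t(z_t)+\epsilon\le J_\infty(x)+\epsilon.
\]

(b) We argue as in \cite{Ber17}. The iterates from $J_0$ lie above those from zero, so their lower limit is at least $J^*$ by part (a). For $x\in X_f$, follow a trajectory of cost at most $J^*(x)+\epsilon$ until it reaches $X_s$, and then remain there at no cost. Since $J_0$ vanishes on $X_s$, the $k$th iterate at $x$ is at most $J^*(x)+\epsilon$ for all large $k$. \qed

\smallskip
\noindent\textbf{Proof of Prop.\ \ref{P2}:}
If (i) holds, then $g$ has closed marginals by Prop.\ \ref{P5} below, whose proof is independent of this section. So (ii) follows from Prop.\ \ref{P1}(a).

If (i) fails, there is a matrix $M$ for which $\psi(y)=\inf\{h(u)\mid Mu=y\}$ is not lower semicontinuous. Choose $y^i\to\bar y$ with $\psi(y^i)\to\alpha<\psi(\bar y)$. Consider the system with state $(s,y)$, where $s$ is scalar,
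\[
s_{k+1}=0,\qquad y_{k+1}=y_k-Mu_k.
\]
Let $\rho$ equal $\|y\|_\infty$ if $\|Mu\|_\infty\le s$, and $\infty$ otherwise. Start from $x=(\|\bar y\|_\infty+1,\bar y)$. A trajectory of finite cost has $Mu_k=0$ for $k\ge1$, so $y_k=\bar y-Mu_0$ for $k\ge1$. This forces $Mu_0=\bar y$, and hence
\[
J^*(x)\ge\|\bar y\|_\infty+\psi(\bar y).
\]
On the other hand, for large $i$ we may use a control with $Mu_0=y^i$, followed by zero controls. Thus
\[
J_k(x)\le\|\bar y\|_\infty+\psi(y^i)+k\|\bar y-y^i\|_\infty.
\]
Letting $i\to\infty$ and then $k\to\infty$, we obtain $J_\infty(x)\le\|\bar y\|_\infty+\alpha<J^*(x)$. \qed

\smallskip
\noindent\textbf{Proof of Prop.\ \ref{P3}:}
Let $\hat c$ be the cost of $\{\hat z_t\}$. Let $J_\infty(x)<\infty$, and let $\{z_t\}$ be given by Lemma \ref{Llim}. For $0<\theta<1$, consider the trajectory $z_t^\theta=(1-\theta)z_t+\theta\hat z_t$.

We have $z_t\in\cl\dom\phi_t$ and $\hat z_t\in\ri\dom\phi_t$, so $z_t^\theta\in\ri\dom\phi_t$ by Prop.\ \ref{P4}(a). Prop.\ \ref{P4}(b) and convexity give
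\[
\phi_t(z_t^\theta)=(\cl\phi_t)(z_t^\theta)\le(1-\theta)(\cl\phi_t)(z_t)+\theta g(\hat z_t).
\]
By the second case of Lemma \ref{Lfiber}, the sets \eqref{sets} with $z_t^\theta$ in place of $z_t$ are large. Applying Lemma \ref{Llift} as before and letting $\epsilon\downarrow0$, we obtain
\[
J^*\big((1-\theta)x+\theta\hat x\big)\le(1-\theta)J_\infty(x)+\theta\hat c.
\]
As $\theta\downarrow0$, this yields $(\cl J^*)(x)\le J_\infty(x)$, and for $x=\hat x$ it yields $J^*(\hat x)\le J_\infty(\hat x)$. The remaining assertion follows from Prop.\ \ref{P4}(b) applied to $J^*$. \qed

\section{Discussion, Special Cases, and Extensions}

\subsection{Conditions that Imply Assumption \ref{A}}

Convex sets whose linear images are all closed were studied by Klee \cite{Kle60}, and the operations that preserve this property by Mart\'inez-Legaz, Noll, and Sosa \cite{MNS18}. We need the following version for functions.

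\begin{proposition}\label{P5}
The class of nonnegative convex functions with closed marginals contains those that are real-valued, those that are polyhedral, and those with compact level sets. It is preserved by composition with an affine map, by taking marginals, and by addition.
\end{proposition}

\begin{proof}
The real-valued case was noted in Section I. The marginals of a polyhedral function are polyhedral (\cite{Roc70}, Cor.\ 19.3.1), hence lower semicontinuous. If $h$ has compact level sets, then $\{h^S\le\lambda\}=\{h\le\lambda\}+S$, which is closed. If $\tilde h(z)=h(Mz+b)$, then $\tilde h^S(z)=h^{MS}(Mz+b)$. Also $(h^S)^{S'}=h^{S+S'}$.

Let now $h=h_1+h_2$, where $h_1$ and $h_2$ belong to the class. All three functions are lower semicontinuous, and we may assume that $h$ is finite somewhere. We use induction on the codimension of the subspace of directions along which $h$ is constant.

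Fix $S$. If $h$ is constant along every direction of recession in $S$, as is the case when the codimension is zero, then Prop.\ \ref{P4}(e) applies. Otherwise, choose a direction of recession $d\in S$ along which $h$ is not constant, and let $D$ be the line that it spans. Since $h_1$ and $h_2$ are nonnegative, both are bounded on a half-line with direction $d$. So both are nonincreasing in that direction, and
\[
h^D(z)=\lim_{r\to\infty}h(z+rd)=h_1^D(z)+h_2^D(z).
\]
This is again a sum of two members of the class, and it is constant along a strictly larger subspace. By induction, $h^S=(h^D)^S$ is lower semicontinuous.
\end{proof}

Thus Assumption \ref{A} holds for any nonnegative real-valued convex cost, subject to finitely many constraints $M_ix+M_i'u\in C_i$, where $M_i$, $M_i'$ here denote arbitrary matrices and each convex set $C_i$ is polyhedral or compact. The proposition also shows that under Assumption \ref{A} every $J_k$ is lower semicontinuous. By Prop.\ \ref{P1}(a), so is $J^*$.

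\subsection{Minimax and Stochastic Control}

Consider the system
\begin{equation}\label{dist}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad w_k\in W\subset\Re^n.
\end{equation}
A \emph{strategy from $x$} is a sequence $\{z_t\}$ that satisfies \eqref{dist} with $x_0=x$, in which $u_t$ is a function of $w_0,\ldots,w_{t-1}$. In the minimax problem, its cost is the supremum of $\sum_tg(z_t)$ over all disturbance sequences. In the stochastic problem, the $w_k$ are independent and identically distributed, the controls are Borel functions, and the cost is $E\sum_tg(z_t)$.

We let $J^*$ be the infimum of the cost over strategies. In \eqref{vi}, we replace $J_k(Ax+Bu)$ by the supremum or the expectation of $J_k(Ax+Bu+w)$. In each of the cases below, the usual dynamic programming argument shows that $J_k$ is the optimal $k$-stage cost. [In case (3) the $J_k$ are Lipschitz, so nearly minimizing controls can be chosen to be Borel.]

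\begin{proposition}[Convergence of VI with Disturbances]\label{P6}
We have $J_\infty=J^*$ in each of the following cases:
\begin{itemize}
\item[(1)] The problem is minimax or stochastic, $W$ is finite, and Assumption \ref{A} holds.
\item[(2)] The problem is minimax, $W$ is bounded, and $g$ is real-valued.
\item[(3)] The problem is stochastic, $E\|w_k\|<\infty$, and $g$ is real-valued and Lipschitz continuous on $Z$.
\end{itemize}
\end{proposition}

\begin{proof}
We keep the objects $S_t$, $P_t$, $\phi_t$, and $\mathcal V$ of the undisturbed system. Assumption \ref{A} holds in all three cases. In the stochastic version of (1), we discard the points of $W$ that have probability zero. We call a function of the disturbances \emph{moderate} if it is bounded in cases (1) and (2), and integrable in case (3). In case (3), equalities and limits are meant almost surely.

Let $J_\infty(x)<\infty$, and let $z^N$ be a strategy from $x$ whose $N$-stage cost is at most $J_\infty(x)+1/N$.

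\emph{Step 1: Limits of the bounded parts.} By \eqref{adj}, Lemma \ref{Ldual}(a) holds for \eqref{dist} once finitely many terms $\|w_s\|$ are added inside the parentheses. In cases (1) and (2), $P_tz_t^N$ is therefore bounded uniformly over the disturbances and over all large $N$. By Tychonoff's theorem, we may pass to a subnet along which $P_tz_t^N$ converges pointwise for every $t$.

In case (3), $P_tz_t^N$ is bounded in $L^1$ over all large $N$. We use Koml\'os' theorem \cite{Kom67}: an $L^1$-bounded sequence has a subsequence all of whose further subsequences have arithmetic means converging almost surely to an integrable limit. Choose a diagonal subsequence that serves for every $t$, and replace $z^N$ by the mean of its terms numbered $N+1$ to $2N$. The cost bound is preserved by convexity, and now $P_tz_t^N$ converges for every $t$.

In all cases the limit $y_t$ is moderate. By the lower semicontinuity of $\phi_t$, together with Fatou's lemma in case (3), the supremum or the expectation (as appropriate) of $\sum_t\phi_t(y_t)$ is at most $J_\infty(x)$.

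\emph{Step 2: A moderate strategy with $P_tz_t=y_t$.} We use the output-nulling subspaces of geometric control. Let $R_t\subset\Re^n$ be the subspace of states, at time $t$, from which there is an undisturbed trajectory that lies in $S_s$ for all $s\ge t$. Let $Q_t$ be the orthogonal projection onto $R_t^\perp$. By Lemma \ref{Lalg}(b), along any solution of \eqref{dist}, $Q_tx_t$ is a fixed linear function of finitely many of the $P_sz_s$ and $w_s$, $s\ge t$. Hence $Q_tx_t^N$ has a moderate limit.

Define the linear map
\[
M_tz=\big(P_tz,\ Q_{t+1}(Ax+Bu)\big).
\]
Then $M_tz_t^N=\big(P_tz_t^N,Q_{t+1}(x_{t+1}^N-w_t)\big)$ has a moderate limit. So does the orthogonal projection of $z_t^N$ onto $(\ker M_t)^\perp$. Call the latter limit $\bar z_t=(\bar x_t,\bar u_t)$. Like $z_t^N$, it depends only on $w_0,\ldots,w_{t-1}$.

The state components of the vectors in $\ker M_t$ form exactly $R_t$. It follows that $Q_t\bar x_t=\lim Q_tx_t^N$, and that there is a matrix $G_t$ with $(\xi,G_t\xi)\in\ker M_t$ for all $\xi\in R_t$. Starting from $x$, use the controls
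\[
u_t=\bar u_t+G_t(x_t-\bar x_t).
\]
This defines a strategy, and each $z_t$ is moderate by induction.

Suppose that $Q_tx_t=\lim Q_tx_t^N$, as is true for $t=0$. Then $x_t-\bar x_t\in R_t$, so $M_tz_t=M_t\bar z_t=\lim M_tz_t^N$. This says that $P_tz_t=y_t$ and $Q_{t+1}x_{t+1}=\lim Q_{t+1}x_{t+1}^N$, which completes the induction.

\emph{Step 3: One correction for all disturbances.} The intersection of two sets that are large at stage $t$ is large. Indeed, if their interiors in $S_t$ were disjoint, a separating vector $p\ne0$ in $S_t$ would satisfy $\pm p\in\Delta_t$, which is impossible. So Prop.\ \ref{P4}(d) applies.

Let $\epsilon_t=2^{-t-1}\epsilon$. For a finite set $F_t\subset\dom\phi_t$, Lemma \ref{Lfiber} now shows that
\[
C_t=\bigcap_{a\in F_t}C_t\big(a,\phi_t(a)+\epsilon_t\big)
\]
is large at stage $t$. We choose $F_t$ as follows.

In case (1), $F_t$ is the set of values of $z_t$. Then $g(z_t+d)\le\phi_t(z_t)+\epsilon_t$ for all $d\in C_t$.

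In case (2), $\phi_t$ is continuous. Cover the bounded range of $z_t$ by finitely many cubes, on each of which $\phi_t$ varies by at most $\epsilon_t$, and let $F_t$ be the set of their vertices. By the convexity of $g$, we have $g(z_t+d)\le\phi_t(z_t)+2\epsilon_t$ for all $d\in C_t$.

In case (3), $g$ and $\phi_t$ have a common Lipschitz constant $\kappa$. Choose a finitely-valued random vector $a_t$ with $\kappa E\|z_t-a_t\|\le\epsilon_t$, and let $F_t$ be its range. Then $Eg(z_t+d)\le E\phi_t(z_t)+3\epsilon_t$ for all $d\in C_t$.

Lemma \ref{Llift} gives a $d\in\mathcal V$ with $d_t\in C_t$ for all $t$. Since $d$ does not depend on the disturbances, $\{z_t+d_t\}$ is a strategy from $x$. Its cost is at most $J_\infty(x)+3\epsilon$.
\end{proof}

The proposition applies to the reachability of a target tube, discussed in Section IV-C of \cite{Ber17}. The passage from finite to infinite horizons in that problem was obtained in \cite{Ber72} under compactness conditions. Let $\hat Z\subset Z$ be any nonempty convex set, and let $W$ be bounded. Suppose that for each $N$, some strategy from $x$ keeps $z_0,\ldots,z_N$ in $\hat Z$ for all disturbances. Applying case (2) with $g=\dist(\cdot,\hat Z)$, we see that for each $\epsilon>0$ a single strategy guarantees
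\[
\sum_{t=0}^\infty\dist(z_t,\hat Z)\le\epsilon.
\]
If $W$ is finite and all linear images of $\hat Z$ are closed, then case (1), with $g$ the indicator function of $\hat Z$, gives a strategy that stays in $\hat Z$ forever.

\subsection{Counterexamples with Real-Valued Costs}

The following examples have no constraints. They show that time invariance and convexity are needed in Prop.\ \ref{P1}. They also show that in Prop.\ \ref{P6} the disturbance must be additive, and the Lipschitz condition of case (3) cannot be dropped.

\begin{example}[Time-Varying Cost]\label{extv}
Let $x_{k+1}=x_k+u_k$ and $x_0=0$. Stage $0$ is free, and stage $k\ge1$ costs $|u|+[k-x]_+$. Over $N$ stages, the control $u_0=N$ followed by zeros has cost $0$. Over the infinite horizon, finite cost would require $\sum_k|u_k|<\infty$. The state would then be bounded, so the cost is always infinite.
\end{example}

\begin{example}[Nonconvex Cost]
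Let $x_{k+1}=x_k+u_k$, with a second control $v$ and the polynomial cost $x^2+(uv^2-1)^2$. Small positive $u$ with $uv^2=1$ give $J_k(0)=0$. A trajectory from $0$ of cost less than $1$ would have $u_k>0$ for all $k$, and hence infinite cost. So $J^*(0)\ge1$.
\end{example}

\begin{example}[Random System Matrices]
Let the state be $(s,a,b)$ and the cost be $[a-b]_+$. The next state is $(0,s,u)$ or $(0,2a,b)$, independently at each stage and with equal probability. From $x=(1,0,0)$, the constant control $2^N$ incurs no cost over $N$ stages, so $J_\infty(x)=0$. With probability $2^{-k}$, the first transition is of the first kind and the next $k-1$ are of the second. In that event $a_k=2^{k-1}$ and $b_k=u_0$. Every strategy therefore costs at least
\[
\sum_{k\ge1}2^{-k}\big[2^{k-1}-u_0\big]_+=\infty.
\]
\end{example}

\begin{example}[Gaussian Disturbances]
Let the state be $(a,b,c)$ and the control be $(u,v)$, with
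\[
a_{k+1}=u_k+w_k,\quad b_{k+1}=v_k,\quad c_{k+1}=c_k+u_k,
\]
where $w_k$ is standard normal. Take the convex cost $\exp\big(\tfrac12[a]_+^2-b\big)+|c|$. The expectation of $\exp\big(\tfrac12[u+w]_+^2\big)$ is finite if and only if $u<0$. Small negative $u$ and large $v$ give $J_k(0)=1$ for all $k\ge1$. Finite cost over the infinite horizon would require $u_k<0$ almost surely for all $k$, and then $|c_k|\ge|u_0|>0$ for $k\ge1$. So $J^*(0)=\infty$. Here the tail of the disturbance recreates the hard constraint of Example \ref{ex1}.
\end{example}

\section{Concluding Remarks}

For a deterministic time-invariant linear system with nonnegative convex cost, noncompactness alone cannot make VI from zero converge to the wrong function. A failure requires a hard constraint, and a marginal of the cost that is not lower semicontinuous. The reason is that the freedom available to the controller can only grow with time. In finite dimensions it stops growing after $\ell$ stages, and from then on a trajectory can be repaired one stage at a time.

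The argument gives no rate of convergence, and we have not estimated $\ell$. We also leave open the stochastic problem with infinitely many disturbance values and a cost that is not Lipschitz but has polynomial growth. It lies between case (3) of Prop.\ \ref{P6} and our last example.

\end{document}
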